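# Worst-Case Optimal Generalization Bounds for Low-Rank Pairwise Tag Ranking

Claude

*Autonomous unpublished manuscript*

***Abstract*— Low-rank linear models are used to rank a large vocabulary of tags from few training images. For n images, d features, m tags, rank r, spectral norm s, and an L-Lipschitz pairwise loss with values in [0, R], Feng, Feng, and Jin bounded the generalization error by a quantity of order $R\sqrt{r(d+m)\log(sn)/n}$. We show that, for features in the unit ball, $k\le m/2$ tags per image, and the loss averaged over tag pairs, the expected error is at most of order**

$$R\sqrt{\frac{r(d+m/k)}{n}\,\log\Big(1+\frac{L^2s^2}{R^2(kd+m)}\Big)}.$$

**This improves both the parameter-counting and the norm-based bounds for this model. When $r\le\min(d,m/k)$ and $n\ge r^2$, this rate, capped at R, is optimal up to a universal constant in the worst case over losses and distributions. For bounded monotone losses we remove the logarithm and all norm assumptions, and give a bound that adapts to the tag frequencies. For the 0–1 loss, that bound is worst-case optimal for every frequency vector with entries at most 1/2.**

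***Index Terms*— Tag ranking, low rank, generalization error, Rademacher complexity, minimax lower bound.**

## I. Introduction

Automatic annotation systems choose a few tags for an image from a large vocabulary, and labeled images are often scarce. Feng, Feng, and Jin [1] proposed to rank the tags by linear scores whose weight matrix has low rank. Their Theorem 1 asks for about $r(d+m)$ images, times a logarithm, which is the number of free parameters of the matrix.

Counting parameters leaves three things out. An image with $k$ tags carries information about $k$ columns of the matrix at once. A norm constraint limits how finely each parameter can be tuned. Finally, tags differ widely in frequency. In this work we quantify these effects.

The key idea is to write the ranking error as an average of errors that each involve a small random set of tag pairs, shared by all images. About $m/k$ pairs suffice for a typical image to have one of its tags in the set. On these pairs the model is a rank-$r$ matrix with about $m/k$ columns, and its expected squared Frobenius norm is smaller by a factor of order $k$. Table I compares the resulting bounds with earlier ones.

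TABLE I. Order of the uniform deviation between training and expected error, for rank at most $r$ and $k$ tags per image. The Lipschitz rows assume spectral norm at most $s$ and features in the unit ball.

| Result | Loss | Bound |
|---|---|---|
| [1] | Lipschitz | $R\sqrt{r(d+m)\log(sn)/n}$ |
| from [6] | Lipschitz | $Ls\sqrt{rm/n}$ |
| from [7], [8] | Lipschitz | $Ls\sqrt{r/n}\,\log^2(nm)$ |
| Theorem 1 | Lipschitz | the rate in the abstract, which is at most $Ls\sqrt{r/(kn)}$ |
| from [3] | 0–1 | $\sqrt{r(d+m)/n}$ |
| Theorem 3 | monotone | at most $R\sqrt{\min(r,m/k)(d+m/k)/n}$ |

Section II discusses earlier work. Section III proves the upper bounds, and Section IV proves the lower bounds under the conditions given in the abstract. Section V lists what remains open.

## II. Related Work

### A. Bounds That Count Parameters

The bound of [1] uses a single net of low-rank matrices. Srebro et al. [2] applied Warren's theorem on sign patterns to low-rank matrix prediction. With the same tool, Aliakbarpour et al. [3] showed that $m>r$ halfspaces sharing an $r$-dimensional representation have VC dimension $\Theta(r(d+m))$. The worst case of our Theorem 3 at $k=1$ essentially follows from their result. What is new there is the dependence on $k$ and on the frequencies.

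Ledent et al. [4] interpolate between parameter counts and norms through Schatten quasi-norms, and reach sample complexity $\tilde O(r(d+m))$ at the rank endpoint. Raman et al. [5] characterize when multilabel ranking is learnable.

### B. Bounds That Use Norms

Euclidean vector contraction gives a factor $\sqrt m$ for the pairwise loss [6]. Covering in the maximum norm reduces it to logarithms [7], [8]. Faster rates are available under additional assumptions, such as strong convexity or smoothness [8], [9], which we do not make. Trace norm bounds for losses that decompose over labels appear in [10]. For a weighted Hamming loss, Chzhen et al. [11] obtain a trace norm bound that, after normalization, gains a factor $\sqrt k$.

We borrow several classical ideas. Replacing an average by a few random terms is Maurey's method [12], also used for voting classifiers [13]. Bounding a packing by sampling coordinates is due to Dudley [14]. The lower bounds use Assouad's method [20] and the fact that one frequency of a sine can encode many bits [21].

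## III. Generalization of Low-Rank Tag Ranking

We first treat Lipschitz losses, as in [1], and then monotone losses. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

### A. Framework and Bound for Lipschitz Losses

Let $(\mathbf x_i,\mathbf y_i)\in\mathbb R^d\times\{0,1\}^m$, $i\le n$, be i.i.d., and let $|\mathbf y|$ be the number of assigned tags. For $W=[\mathbf w_1,\dots,\mathbf w_m]\in\mathbb R^{d\times m}$ define

$$\varepsilon(W,\mathbf x,\mathbf y)=\sum_{j,l=1}^m\alpha_{jl}(\mathbf y)\,\ell\big((\mathbf w_j-\mathbf w_l)^\top\mathbf x\big),$$

$$f(W)=\frac1n\sum_{i=1}^n\varepsilon(W,\mathbf x_i,\mathbf y_i),\qquad \bar\ell(W)=\mathrm E\,\varepsilon(W,\mathbf x,\mathbf y).$$

We assume that, for an integer $1\le k\le m/2$, the weights satisfy almost surely

$$0\le\alpha_{jl}(\mathbf y)\le\frac2{km},\qquad\sum_{j,l}\alpha_{jl}(\mathbf y)\le1.\tag{1}$$

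Put $q=m/k$. Condition (1) covers two standard cases.

- If $k\le|\mathbf y|\le m-k$, take $\alpha_{jl}=y_j(1-y_l)/(|\mathbf y|(m-|\mathbf y|))$. This is the average over relevant–irrelevant pairs.
- If $|\mathbf y|\le k$, take $\alpha_{jl}=y_j(1-y_l)/(k(m-k))$. This is the error of [1] divided by the constant $2k(m-k)$. With $k=\lfloor m/2\rfloor$, these weights satisfy (1) for every $\mathbf y$.

The two cases coincide when every image has exactly $k$ tags. The proof in [1] uses $R$ and $L$ as the range and Lipschitz constant of the error of a whole image. This presupposes such a normalization and bounded features, so we compare all bounds on this scale.

As in [1], let $\Omega=\{W:\operatorname{rank}W\le r,\ \|W\|_2\le s\}$. Define

$$\Phi=\sqrt{\frac{r(d+m/k)}{n}\log\Big(1+\frac{L^2s^2}{R^2(kd+m)}\Big)}.$$

**Theorem 1:** *Assume (1) and $\|\mathbf x\|\le1$, and let $\ell$ be $L$-Lipschitz with values in $[0,R]$ on $[-\sqrt2s,\sqrt2s]$. With probability at least $1-\delta$,*

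$$\sup_{W\in\Omega}|f(W)-\bar\ell(W)|\le CR\,\Phi+R\sqrt{\frac{\log(2/\delta)}n}.$$

*Proof:* All score differences lie in the stated interval, so we extend $\ell$ by constants outside it. Replacing $\ell(z)$ by $\ell(Rz/L)/R$ and $W$ by $LW/R$, we may take $R=L=1$. Let $\ell_0=\ell-\ell(0)$, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs.

There are three steps. The first treats one comparison per image, the second reduces the ranking error to that case, and the third controls the norm of the reduced model.

*1) Step 1:* We use the following count.

**Theorem 2 (Warren [15]; see [16]):** *If $N\ge D$, then $N$ real polynomials of degree at most two in $D$ variables take at most $(16eN/D)^D$ sign patterns in $\{-1,0,1\}^N$.*

We also use three standard facts about a bounded set $\mathcal V\subset\mathbb R^n$. Here $\|\cdot\|_{L_4}$ is taken over the signs.

- *Chaining* [17, Sec. 2.2]. If $\mathcal V$ lies in the unit ball and $K(\eta)$ is the largest size of an $\eta$-separated subset, then $\|\sup_{\mathbf v}|\sum_i\sigma_iv_i|\|_{L_4}\le C+C\int_0^2\sqrt{\log K(\eta)}\,d\eta$.
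- *Sudakov's inequality* [18, Th. 3.18]. If $\mathrm E\sup_{\mathbf v}\mathbf g^\top\mathbf v\le B$ for a standard Gaussian vector $\mathbf g$, then $\mathcal V$ is covered by at most $\exp(CB^2/\varrho^2)$ balls of radius $\varrho$.
- *Contraction* [18, Th. 4.12]. If each $\varphi_i$ is 1-Lipschitz and $\varphi_i(0)=0$, then $\|\sup_{\mathbf v}|\sum_i\sigma_i\varphi_i(v_i)|\|_{L_4}\le2\|\sup_{\mathbf v}|\sum_i\sigma_iv_i|\|_{L_4}$.

**Lemma 1:** *Fix $Z_1,\dots,Z_n\in\mathbb R^{d\times T}$, $\mathbf F\in[0,\infty)^n$, $\ell:\mathbb R\to[0,1]$, and an integer $D\ge\min(r,T)(d+T)$. For $M\in\mathbb R^{d\times T}$ of rank at most $r$, put*

$$X(M)=\sum_i\sigma_iF_i\,\ell_0(\langle M,Z_i\rangle).$$

*(a) If $\ell$ is monotone, then $\|\sup_M|X(M)|\|_{L_4}\le C\|\mathbf F\|\sqrt D$.*

*(b) If $\ell$ is 1-Lipschitz and all $\|Z_i\|_F\le1$, then*

$$\Big\|\sup_{\|M\|_F\le B}|X(M)|\Big\|_{L_4}\le C\|\mathbf F\|\sqrt{D\log(1+B^2/D)}.$$

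To prove the lemma, scale so that $\|\mathbf F\|=1$. Distances are measured in $L_2(\nu)$, where $\nu_i=F_i^2$.

First let $\ell_1,\dots,\ell_n:\mathbb R\to[0,1]$ have total variation at most $V$, and let $0<\eta\le1$. We claim that if $K$ vectors of the form $(\ell_i(\langle M,Z_i\rangle))_i$ are $4\eta$-separated, then

$$\log K\le2D\log\big(32e(1+V)/\eta^3\big).\tag{2}$$

Put $\chi=(\log K)/D$. We may assume $\chi\ge1$. By grouping points according to the accumulated variation of $\ell_i$, approximate it within $\eta$ by a $[0,1]$-valued step function with at most $1+V/\eta$ pieces. The approximating vectors are $2\eta$-separated, so any two of them differ on a set of $\nu$-mass at least $4\eta^2$.

Draw $u=\lceil\chi D/\eta^2\rceil$ indices from $\nu$. A given pair agrees on all of them with probability at most $K^{-4}$, so some draw distinguishes all $K$ vectors.

Write $M=U_1U_2^\top$, where the factors have at most $D$ entries in total. The step values at the drawn indices are determined by the signs of at most $u(1+V/\eta)$ quadratic polynomials in these entries. Theorem 2 gives

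$$e^\chi\le32e\,\chi\,(1+V/\eta)/\eta^2.$$

Since $\chi\le e^{\chi/2}$, this proves (2). Part (a) follows by chaining with $V=1$.

For (b), suppose first that $B^2\ge D$. We have $\mathrm E\sup_{\|M\|_F\le B}\sum_ig_iF_i\langle M,Z_i\rangle\le B$. By Sudakov's inequality, the vectors $(\langle M,Z_i\rangle)_i$ are covered by $e^D$ balls of radius $\varrho=CB/\sqrt D$.

Consider one ball, with center $\mathbf z$. Let $\ell_i$ be $\ell$ with its argument clipped to $[z_i-\varrho/\eta,\ z_i+\varrho/\eta]$. Its variation is at most $2\varrho/\eta$. By Chebyshev's inequality, clipping affects a vector of the ball on $\nu$-mass at most $\eta^2$, so it moves the loss vector by at most $\eta$.

Applying (2) in each ball, any $6\eta$-separated family of $K$ loss vectors satisfies

$$\log K\le D+2D\log\big(32e(1+2\varrho)/\eta^4\big).$$

Chaining gives the bound $C\sqrt{D\log(e+\varrho)}\le C\sqrt{D\log(1+B^2/D)}$.

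If $B^2<D$, contraction gives the bound $2B\,(\mathrm E\|\sum_i\sigma_iF_iZ_i\|_F^4)^{1/4}\le CB$. In this case $B^2\le2D\log(1+B^2/D)$, which finishes the proof of the lemma.

*2) Step 2:* For a set $S$ of tags, define

$$G_S(W)=\sum_i\sigma_i\sum_{j\in S}\sum_l\alpha_{jl}(\mathbf y_i)\,\ell_0\big((\mathbf w_j-\mathbf w_l)^\top\mathbf x_i\big),\qquad\mathfrak R(S)=\frac1n\mathrm E\sup_W|G_S(W)|.$$

Symmetrization gives

$$\mathrm E\sup_W|f(W)-\bar\ell(W)|\le2\mathfrak R([m])+\frac1{2\sqrt n}.\tag{3}$$

The last term accounts for the variable $\ell(0)\sum_{j,l}\alpha_{jl}(\mathbf y)\in[0,1]$, and it is absent when the weights sum to one. Changing one example changes the supremum by at most $1/n$. By McDiarmid's inequality, with probability at least $1-\delta$,

$$\sup_W|f(W)-\bar\ell(W)|\le2\mathfrak R([m])+\frac1{2\sqrt n}+\sqrt{\frac{\log(1/\delta)}{2n}}\le2\mathfrak R([m])+\sqrt{\frac{\log(2/\delta)}n}.\tag{4}$$

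Let $\pi$ be a distribution with full support on $S\times[m]$. Draw $T$ pairs $(j_t,l_t)$ independently from $\pi$, and set

$$b_{it}=\frac{\alpha_{j_tl_t}(\mathbf y_i)}{T\pi_{j_tl_t}},\qquad F_i=\sum_{t=1}^Tb_{it}.$$

For each $i$, draw an index $t_i$ with probabilities $b_{it}/F_i$, choosing it arbitrarily if $F_i=0$. Put $Z_i=\mathbf x_i\mathbf e_{t_i}^\top$.

Let $M_W$ be the $d\times T$ matrix with columns $\mathbf w_{j_t}-\mathbf w_{l_t}$. Its rank is at most $r$. Write $\mathrm E'$ for expectation over these auxiliary draws, which involve neither $W$ nor the signs. Averaging first over $t_i$ and then over the pairs gives, for every $W$,

$$G_S(W)=\mathrm E'X(M_W).\tag{5}$$

*3) Step 3:* Take $S=[m]$, $\pi$ uniform, $T=\lceil q\rceil$, and $D=r(d+T)$. For $W\in\Omega$,

$$\mathrm E'\|M_W\|_F^2\le\frac{2T}m\|W\|_F^2\le\frac{4rs^2}k=:B^2.\tag{6}$$

By (1), given the data, $F_i$ is a sum of independent variables in $[0,2]$ with total mean at most one. Hence $\mathrm E'e^{F_i}\le\exp((e^2-1)/2)$, and $\mathrm E\|\mathbf F\|^4\le n\sum_i\mathrm EF_i^4\le Cn^2$.

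For $u\ge0$, let $X_u$ be the supremum of $|X(M)|$ over matrices of rank at most $r$ with $\|M\|_F\le2^uB$. Lemma 1(b) and the inequality $\log(1+4^uz)\le4^u\log(1+z)$ give

$$\mathrm EX_u^4\le16^uH^4,\qquad H=C\sqrt{nD\log(1+B^2/D)}.$$

For $z\ge0$ and $a>0$ we have $z\le a+z^4/a^3$. Apply this with $a=4^{u-1}H$ when $2^{u-1}B<\|M\|_F\le2^uB$. It follows that every $M$ of rank at most $r$ satisfies

$$|X(M)|\le\frac{H\|M\|_F^2}{B^2}+X_0+\sum_{u\ge1}\frac{X_u^4}{(4^{u-1}H)^3}.$$

Insert this in (5). Only the first term depends on $W$, and by (6) its $\mathrm E'$-mean is at most $H$ for every $W\in\Omega$. Therefore

$$n\,\mathfrak R([m])\le2H+H\sum_{u\ge1}\frac{16^u}{64^{u-1}}\le24H.$$

Since $D\le2r(d+q)$ and $B^2/D\le4s^2/(kd+m)$, we have $H\le Cn\Phi$. The theorem now follows from (4). ∎

Theorem 1 improves both kinds of earlier bound. The bound of [1] contains the term $2L/n$, so it is informative only if $L<nR$. Our logarithm is then at most $2\log(1+sn)$, and $m$ has become $m/k$. On the other side, $\log(1+z)\le z$ gives

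$$R\Phi\le Ls\sqrt{r/(kn)},$$

which saves a factor $\sqrt k\log^2(nm)$ over [8]. For the logistic loss used in [1], the term $CR\Phi$ falls below $\epsilon$ after $O(rs^2/(k\epsilon^2))$ images, whatever $d$ and $m$ are.

### B. Monotone Losses and Tag Frequencies

Define $p_j=k\,\mathrm E\sum_l\alpha_{jl}(\mathbf y)$, so that $\sum_jp_j\le k$. With exactly $k$ tags per image and the weights above, $p_j=\Pr(y_j=1)$. Order the tags so that $p_1\ge\dots\ge p_m$, and put

$$\phi(p,D)=\min\{p,\sqrt{pD/n}\},\qquad\mu=\frac1k\sum_{j>rk}p_j,$$

$$\Psi=\frac1k\sum_{j\le rk}\phi(p_j,d)+\phi(\mu,rd)+\frac1k\sum_{j>rk}\phi(p_j,r).\tag{7}$$

In (7), each of the $rk$ most frequent tags is charged $d$ parameters. The other tags share $rd$ parameters and are charged $r$ more each.

**Theorem 3:** *Assume (1) and $r\le d$, and let $\ell:\mathbb R\to[0,R]$ be monotone, possibly discontinuous. For any distribution of the features, with probability at least $1-\delta$,*

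$$\sup_{\operatorname{rank}W\le r}|f(W)-\bar\ell(W)|\le CR\,\Psi+R\sqrt{\frac{\log(2/\delta)}n}.$$

*Moreover, $\Psi\le3\sqrt{\min(r,q)(d+q)/n}$.*

*Proof:* Take $R=1$. Relations (3)–(5) remain valid when $W$ ranges over all matrices of rank at most $r$. Tags with $p_j=0$ contribute nothing to $G_S$, so we leave them out of $S$. We bound $\mathfrak R(S)$ in three ways and then partition the vocabulary.

*1) Step 1:* Put $\mu_S=k^{-1}\sum_{j\in S}p_j$ and $\Lambda_S=k^{-1}\sum_{j\in S}\sqrt{p_j}$. Choose $\pi_{jl}=\sqrt{p_j}/(km\Lambda_S)$. By (1),

$$\mathrm E\Big(\sum_{j\in S,\,l}\alpha_{jl}\Big)^2\le\mu_S,\qquad\mathrm E\sum_{j\in S,\,l}\frac{\alpha_{jl}^2}{\pi_{jl}}\le\sum_{j\in S}\frac{2p_j}{k^2m}\cdot\frac{km\Lambda_S}{\sqrt{p_j}}=2\Lambda_S^2.$$

Hence $\mathrm EF_i^2\le(1-1/T)\mu_S+2\Lambda_S^2/T$. Identity (5), Jensen's inequality, and Lemma 1(a) give $\mathfrak R(S)\le C\sqrt{D\,\mathrm EF_1^2/n}$. The choices $(T,D)=(1,2d)$ and $(T,D)=(d,2rd)$ yield

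$$\mathfrak R(S)\le C\Lambda_S\sqrt{d/n},\tag{8}$$

$$\mathfrak R(S)\le C\sqrt{\mu_Srd/n}+C\Lambda_S\sqrt{r/n}.\tag{9}$$

Since $|\ell_0|\le1$, we also have

$$\mathfrak R(S)\le\mu_S.\tag{10}$$

*2) Step 2:* The quantity $\mathfrak R$ is subadditive over disjoint sets. For each $j\le rk$, (8) and (10) give $\mathfrak R(\{j\})\le C\phi(p_j,d)/k$.

Consider the remaining tags. If $\mu\le rd/n$, then (10) bounds their contribution by $\mu=\phi(\mu,rd)$. Otherwise, apply (9) to those with $p_j>r/n$ and (10) to the rest. In both cases $\mathfrak R([m])\le C\Psi$, and (4) gives the first claim.

By Cauchy–Schwarz, the first term of (7) is at most $\sqrt{\min(r,q)d/n}$. The other two terms vanish if $r\ge q$. If $r<q$, they are at most $\sqrt{rd/n}$ and $\sqrt{rq/n}$. ∎

For long-tailed vocabularies, Theorem 3 removes $m$ altogether. Suppose $p_j\le\min\{1,(k/j)^\tau\}$. Comparing the sums in (7) with integrals gives, with constants depending only on $\tau$,

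$$\Psi=O\big(r^{1-\tau/2}\sqrt{d/n}+(r/n)^{1-1/\tau}\big)\ \ \text{for }1<\tau<2,\qquad\Psi=O\big(\sqrt{d/n}\big)\ \ \text{for }\tau>2.$$

## IV. Optimality Results

In this section every image has exactly $k$ tags, and $\alpha_{jl}=y_j(1-y_l)/(k(m-k))$. We prove lower bounds on the excess risk. An empirical minimizer $\widehat W_*$ satisfies $\mathrm Ef(\widehat W_*)\le\inf_W\bar\ell(W)$, so

$$\mathrm E\bar\ell(\widehat W_*)-\inf_W\bar\ell(W)\le\mathrm E\big[\bar\ell(\widehat W_*)-f(\widehat W_*)\big]\le\mathrm E\sup_W|f(W)-\bar\ell(W)|.$$

The last term of (3) is absent here. The theorems below therefore determine the worst-case order of all three quantities, under their stated conditions.

### A. A Family of Hard Distributions

Let $\mathcal B_b=\{(b-1)k+1,\dots,bk\}$ denote the $b$th block of tags.

Both constructions use finitely many disjoint events, called cells. Cell $\kappa$ has probability $\nu_\kappa$ and a hidden sign $\theta_\kappa$. To generate an example, we draw its cell (possibly none), a vector $\mathbf z$, and a tag set, from a law that does not depend on $\theta$. We then put $\mathbf x=\xi\mathbf z$ for a random sign $\xi$. Given these draws, $\xi$ has mean $\gamma_\kappa\theta_\kappa$ in cell $\kappa$ and mean zero outside the cells, where

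$$\gamma_\kappa=\gamma\min\{1,(n\nu_\kappa)^{-1/2}\},\qquad0<\gamma\le1/4.$$

Let $\theta$ be uniform, and let $\hat\theta_\kappa$ be the conditional mean of $\theta_\kappa$ given the sample. Then

$$\mathrm E\hat\theta_\kappa^2\le\mathrm E|\hat\theta_\kappa|\le2\gamma.\tag{11}$$

Indeed, $\mathrm E|\hat\theta_\kappa|$ is the total variation distance between the laws of the sample given $\theta_\kappa=1$ and $\theta_\kappa=-1$. With the other signs fixed, the Kullback–Leibler divergence of these laws is at most

$$n\nu_\kappa\gamma_\kappa\log\frac{1+\gamma_\kappa}{1-\gamma_\kappa}\le3\gamma^2.$$

Pinsker's inequality and convexity give (11).

### B. Lipschitz Losses

**Theorem 4:** *Let $r\le\min(d,m/k)$, $n\ge r^2$, and $L,R,s>0$. Take the $L$-Lipschitz loss $\ell(z)=\frac R2(1-\sin(Lz/R))$. For every learner with output $\widehat W\in\Omega$, there is a distribution with $\|\mathbf x\|\le1$ and $|\mathbf y|=k$ such that*

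$$\mathrm E\bar\ell(\widehat W)-\min_{W\in\Omega}\bar\ell(W)\ge cR\min(1,\Phi).$$

*Proof:* Rescale so that $R=L=1$. We construct the cells, exhibit a good matrix, and show that no learner does as well.

*1) Step 1:* Put

$$Q=\lceil q/4\rceil,\qquad r'=\min(r,Q),\qquad t=\min\{\max(d,Q),\lfloor n/r'\rfloor\}.$$

The hypotheses give $r'\ge r/4$ and $t\ge r'$. If $d\ge Q$, we use $t$ coordinate axes and $r'$ blocks. Otherwise we use $r'$ axes and $t$ blocks.

An $r'\times t$ matrix with independent centered entries in $[-1,1]$ has spectral norm at most $C_0\sqrt t$ with probability at least $1/2$, for a universal $C_0$ [19, Th. 4.4.5]. Let $\lambda_*=s/(C_0\sqrt{kt})$ and

$$(\lambda,J)=\begin{cases}(1,\ \lfloor\log_4\lambda_*\rfloor)&\text{if }\lambda_*\ge4,\\(\lambda_*/4,\ 1)&\text{if }\lambda_*<4.\end{cases}$$

In both cases $\lambda^2J\ge c\log(1+s^2/(kt))$.

There are $N=r'tJ$ cells $\kappa=(a,b,v)$, each of probability $1/N$. Here $a$ is a used axis, $b$ is a used block, and $0\le v<J$. In this cell $\mathbf z=4^{-v}\mathbf e_a$ and the tag set is $\mathcal B_b$. Because the sine is odd,

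$$\bar\ell(W)=\frac12-\frac{\gamma\min(1,\sqrt{N/n})}{2N}\sum_\kappa\theta_\kappa u_\kappa(W),\tag{12}$$

where

$$u_\kappa(W)=\frac1{k(m-k)}\sum_{j\in\mathcal B_b,\ l\notin\mathcal B_b}\sin\big(4^{-v}(W_{aj}-W_{al})\big).$$

*2) Step 2:* For used $a$ and $b$, let $W^\theta_{aj}=\omega_{ab}$ for $j\in\mathcal B_b$, and set all other entries to zero. We choose $\omega$ so that $\theta_\kappa u_\kappa(W^\theta)\ge\lambda/5$ for every $\kappa$. By the choice of $Q$, at most one third of the tags outside $\mathcal B_b$ lie in used blocks.

If $\lambda_*\ge4$, take $\omega_{ab}=\frac\pi2\sum_{v<J}4^v\theta_{abv}$. Modulo $2\pi$, the number $4^{-v}\omega_{ab}$ is within $\pi/6$ of $\frac\pi2\theta_{abv}$. Hence

$$\theta_\kappa u_\kappa\ge\frac23\cdot\frac{\sqrt3}2-\frac13\ge\frac15.$$

If $\lambda_*<4$, take $\omega_{ab}=\lambda\theta_{ab0}$. Every term of $\theta_\kappa u_\kappa$ is then nonnegative, and $\theta_\kappa u_\kappa\ge\frac23\sin\lambda\ge\lambda/5$.

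In both cases the entries $\omega_{ab}$ are independent, centered, and bounded by $\lambda_*$. Also $\operatorname{rank}W^\theta\le r'$ and $\|W^\theta\|_2=\sqrt k\,\|\omega\|_2$. Thus $W^\theta\in\Omega$ with probability at least $1/2$. Using $W=0$ otherwise, we obtain

$$\mathrm E\max_{W\in\Omega}\sum_\kappa\theta_\kappa u_\kappa(W)\ge\lambda N/10.\tag{13}$$

*3) Step 3:* Every $W\in\Omega$ satisfies $\sum_\kappa u_\kappa(W)^2\le C\lambda^2N$. When $\lambda_*\ge4$, this holds because $|u_\kappa|\le1$. When $\lambda_*<4$, Jensen's inequality and $|\sin z|\le|z|$ give

$$\sum_\kappa u_\kappa^2\le\sum_{a,b}\Big(\frac2k\sum_{j\in\mathcal B_b}W_{aj}^2+\frac2{m-k}\sum_lW_{al}^2\Big)\le\frac{6rs^2}k\le C\lambda^2N.$$

By (11) and Cauchy–Schwarz,

$$\mathrm E\sum_\kappa\theta_\kappa u_\kappa(\widehat W)=\mathrm E\sum_\kappa\hat\theta_\kappa u_\kappa(\widehat W)\le C\sqrt\gamma\,\lambda N\le\lambda N/20$$

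for a small universal $\gamma$. By (12) and (13), the excess risk averaged over $\theta$ is at least $c\lambda\min(1,\sqrt{N/n})$.

Either $\lambda=1$, or $\lambda<1$ and $N=r't\le n$. So this bound equals $c\min(1,\lambda\sqrt{N/n})$, which is at least

$$c\min\Big\{1,\sqrt{\frac{r't}n\log\Big(1+\frac{s^2}{kt}\Big)}\Big\}.$$

If $t=\max(d,Q)$, then $t$ is within a constant factor of $d+q$, and the theorem follows. Otherwise $n/2\le r't\le n$. The display is then at least $c\min\{1,s\sqrt{r/(kn)}\}\ge c\min(1,\Phi)$. ∎

### C. The 0–1 Loss With Prescribed Frequencies

**Theorem 5:** *Let $\ell(z)=(1-\operatorname{sgn}z)/2$, $r\le d$, and $n\ge1$. Let $1/2\ge p_1\ge\dots\ge p_m\ge0$ have sum $k$. For every learner that outputs a matrix $\widehat W$ of any rank, there is a distribution with $\|\mathbf x\|=1$, $|\mathbf y|=k$, and $\Pr(y_j=1)=p_j$ such that*

$$\mathrm E\bar\ell(\widehat W)-\min_{\operatorname{rank}W\le r}\bar\ell(W)\ge\Psi/768.$$

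*If all $p_j$ equal $k/m$, this also holds for learners that output arbitrary score functions.*

*Proof:* Now let $Q=\lfloor m/k\rfloor\ge2$, and let $\beta_b=p_{bk}$ for $b\le Q$. Tags in $\mathcal B_b$ have frequency at least $\beta_b$, and later tags have frequency at most $\beta_b$. Consequently $1/2\le\sum_b\beta_b\le1$. Write $\beta(\mathcal G)=\sum_{b\in\mathcal G}\beta_b$.

Let $\mathcal G_1,\dots,\mathcal G_N\subseteq[Q]$ be disjoint, and let $d'\le d$ satisfy $\min(d',N)\le r$. We first show that some admissible distribution forces excess risk at least

$$\frac1{192}\sum_g\phi(\beta(\mathcal G_g),d'),\tag{14}$$

and then choose the groups.

*1) Step 1:* Split $[Q]$ into three sets of size at most $Q/2$. The function $\phi(\cdot,d')$ is subadditive, so intersecting all groups with a suitable one of these sets keeps a third of the sum in (14). Make this replacement and discard groups of zero mass. At least $m/2$ tags now lie outside the used blocks, and it suffices to prove (14) with $1/64$ in place of $1/192$.

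For each used block $b$, with probability $\beta_b/2$ the example has *type* $b$ and tag set $\mathcal B_b$. These events have total probability $\zeta\le1/2$. Otherwise the tag set is drawn from a fixed law on $k$-sets with marginals

$$p_j'=\frac{p_j-\frac12\sum_{b\text{ used}}\beta_b\,I(j\in\mathcal B_b)}{1-\zeta}.$$

These numbers lie in $[0,1]$ and sum to $k$. Such a vector is a convex combination of indicators of $k$-sets, so the law exists. The overall tag frequencies are exactly $p_j$.

Independently, let $\mathbf z=\mathbf e_a$ with $a$ uniform on $[d']$. Cell $(a,g)$ is the event that the axis is $a$ and the type belongs to $\mathcal G_g$. Its probability is $\beta(\mathcal G_g)/(2d')$. Take $\gamma=1/4$. Then

$$\Pr(\mathbf x=\xi\mathbf e_a,\ y_j=1)=\frac{p_j}{2d'}+\frac\xi2\Theta_{aj},$$

where $\Theta_{aj}=\beta_b\gamma_{ag}\theta_{ag}/(2d')$ if $j\in\mathcal B_b$ with $b\in\mathcal G_g$, and $\Theta_{aj}=0$ otherwise. Columns within a group are proportional, so $\operatorname{rank}\Theta\le\min(d',N)\le r$.

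*2) Step 2:* A score function $\mathbf h$ has error

$$\frac12-\frac1{2k(m-k)}\sum_{j<l}(y_j-y_l)\operatorname{sgn}\big(h_j(\mathbf x)-h_l(\mathbf x)\big).$$

In its expectation, the terms containing $p_j-p_l$ vanish if $\mathbf h$ is linear or if all $p_j$ are equal. In either case

$$\bar\ell(\mathbf h)=\frac12-\frac1{2k(m-k)}\sum_a\sum_{j<l}(\Theta_{aj}-\Theta_{al})\,u_{ajl},$$

where $u_{ajl}=\frac12\sum_{\xi=\pm1}\xi\operatorname{sgn}\big(h_j(\xi\mathbf e_a)-h_l(\xi\mathbf e_a)\big)\in[-1,1]$.

The matrix $W=\Theta$, padded with zero rows, maximizes every summand at once. The excess risk is therefore a sum of nonnegative terms. Keep only the pairs consisting of a used tag $j$ and an unused tag $l$. Each contributes

$$\frac{|\Theta_{aj}|\,(1-\theta_{ag}u_{ajl})}{2k(m-k)}.$$

For the learner's output, (11) gives $\mathrm E[\theta_{ag}u_{ajl}]\le1/2$. The average excess risk is thus at least

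$$\frac{m/2}{4k(m-k)}\sum_{a,j}|\Theta_{aj}|\ge\frac1{16}\sum_g\beta(\mathcal G_g)\gamma_{1g}\ge\frac1{64}\sum_g\phi(\beta(\mathcal G_g),d').$$

This proves (14).

*3) Step 3:* First take $d'=d$, and let $\mathcal G_1,\dots,\mathcal G_r$ be the residue classes of $[Q]$ modulo $r$. Put $\Psi_1=\sum_g\phi(\beta(\mathcal G_g),d)$. By monotonicity and subadditivity,

$$\frac1k\sum_{j\le k}\phi(p_j,d)\le\phi(1/2,d)\le\Psi_1,\qquad\frac1k\sum_{k<j\le rk}\phi(p_j,d)\le\sum_{b\le\min(r,Q)}\phi(\beta_b,d)\le\Psi_1.$$

Since the $\beta_b$ are nonincreasing,

$$\beta(\mathcal G_g)\ge\beta(\mathcal G_r)\ge\frac1r\sum_{b\ge r}\beta_b\ge\frac\mu r.$$

Hence $\phi(\mu,rd)=r\phi(\mu/r,d)\le\Psi_1$.

Next take $d'=r$, and let each block form its own group. The sum $\Psi_2=\sum_b\phi(\beta_b,r)$ is at least the last term of (7). Thus $\Psi\le3\Psi_1+\Psi_2$, and the better of the two choices in (14) gives $\Psi/768$. ∎

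For equal frequencies, substitution in (7) shows that $\Psi$ has order $\min\{1,\sqrt{\min(r,q)(d+q)/n}\}$. Consider the 0–1 loss with exactly $k\le m/2$ tags per image and $r\le d$. For $\epsilon$ below a universal constant, the number of images needed in the worst case to reach expected excess risk $\epsilon$ is therefore

$$\Theta\Big(\frac{\min(r,m/k)\,(d+m/k)}{\epsilon^2}\Big).$$

The lower bound applies to all learners, and empirical risk minimization attains it. In particular, the rank constraint lowers the order of this sample complexity only when $r$ is below $m/k$.

## V. Conclusion

We have sharpened the generalization bound of [1] for bounded Lipschitz losses and bounded features. The result is worst-case optimal when $r\le\min(d,m/k)$ and $n\ge r^2$. For the 0–1 loss with exactly $k$ tags per image, we have found the worst-case rate for every frequency vector with entries at most $1/2$.

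Theorem 4 uses an oscillating loss and does not assert that a particular loss, such as the logistic loss, is equally hard. The results are also statistical and give no efficient algorithm for the rank-constrained problem. These questions, and the exact Lipschitz rate when $r>m/k$ or $n<r^2$, are left for future work.
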